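# Volume Growth and the Limits of Knot Localization in Odd-Order Graph Trend Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how accurately the knots of a vector-valued piecewise polynomial graph signal can be located. We consider odd orders $k$, well-separated knots, and graphs of bounded degree. On every such graph, an estimate that misses a knot of height $H$ by more than $R$, where $R$ is at most the knot spacing, has squared error at least of order $H^2\sum_{r\le R}r^{2k+1}/V(r)$. Here $V(r)$ counts the nodes within distance $r$ of the knot. We construct graphs that attain this bound for every regular growth profile. The cube-root conversion from denoising error to screening distance, which has been invoked for piecewise linear graph trend filtering, therefore fails under growth $r^\alpha$ for every $\alpha>1$. We also bound the screening distance of every stationary point of non-convex graph trend filtering. Finally, under Gaussian noise and for the worst graph of growth $r^\alpha$, we determine up to constants the signal strength needed to detect knots and to locate them within a given radius. A polynomial-time algorithm that knows the noise level, minimum height and minimum spacing attains these limits.

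## I. Introduction

In event detection on networks, the location of a change often matters more than the denoised signal. Graph trend filtering (GTF) [2] suits this task because it fits signals whose higher-order graph differences are sparse. The non-zero differences, called *knots*, mark where the signal changes its behavior.

Varma, Lee, Kovačević and Chi [1] extended GTF to vector-valued signals and non-convex penalties, and bounded its mean squared error. For support recovery, they convert this bound into one on the *screening distance*, the largest distance from a true knot to the nearest estimated knot. For piecewise linear signals, their conversion [1, Sec. V-D] is a cube-root law. With $\mathcal E$ the total squared error and $H$ the smallest knot height, it reads

$$\text{screening distance}=O\big((\mathcal E/H^2)^{1/3}\big).\tag{1}$$

Lin et al. [3] proved (1) on the path, for well-spaced knots. In [1] it is stated for general graphs, with $\mathcal E/n$ in place of $\mathcal E$, where $n$ is the number of nodes. We consider the weaker form (1).

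In this work, we determine how good such a guarantee can be. For odd $k$, a knot is a point source for a power of the graph Laplacian. The faster the graph grows around the source, the more thinly its effect is spread. Our contributions, all for odd $k$ and bounded degree, are as follows.

- **Geometrically**, we find the law that replaces (1) for separated knots on arbitrary graphs, and prove it sharp for every regular growth profile. Under growth $r^\alpha$ with $\alpha<2k+2$, the exponent is $1/(2k+2-\alpha)$. The law is exponential at $\alpha=2k+2$. Beyond that value, a bounded error permits an arbitrarily large miss.
- **Statistically**, we bound the screening distance of all stationary points of GTF without passing through their error. We also prove worst-case lower bounds for every estimator, with explicit dependence on the number of knots, their spacing and the signal dimension.
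- **Algorithmically**, we give a coarse-to-fine method that matches these lower bounds. Given the model parameters, it needs only a polynomial upper bound on the sizes of balls.

Section II discusses earlier work and Section III sets up the problem. Section IV presents the screening guarantees and lower bounds, Section V gives the algorithm, and Section VI concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\dagger$ denotes the pseudo-inverse, and $\delta_t$ is the indicator vector of node $t$. Positive constants $c,C$ may change between occurrences. They depend only on $k$, the maximum degree $d_{\max}$, and the growth parameters $A,K,\alpha$ where these appear. We write $a\asymp b$ for $cb\le a\le Cb$. Table I lists the main symbols.

| Symbol | Description |
|---|---|
| $n,\ d$ | number of nodes, dimension of the signal at each node |
| $L,\ D$ | graph Laplacian, difference operator of order $q=k+1$ |
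| $\mathcal N(T,r),\ V(T,r)$ | nodes within distance $r$ of $T$, and their number |
| $s,\ W,\ H$ | number, spacing and height of the knots |
| $\Psi$ | growth series (4) |

*Table I: Main notation.*

## II. Related Work and Connections

The closest work is [3], which converts error bounds into screening bounds for piecewise constant signals on graphs and piecewise linear signals on the path. Yu, Chatterjee and Xu [4] localize change points of univariate piecewise polynomials of any degree. Their exponent $1/(2k+1)$ for a jump in the $k$th derivative agrees with ours at $\alpha=1$. Yu, Madrid Padilla and Rinaldo [5] recover piecewise constant partitions of general graphs. We know of no earlier sharp localization result for $k\ge1$ on general graphs. The critical dimension $2k+2$ also appears in denoising rates on lattices [6].

Several features of our statistical results have precedents. Verzelen et al. [7] separate the global cost of detection from the local cost of localization for changes in a univariate mean. Wang and Samworth [8] locate high-dimensional changes by first estimating a projection. The price of an unknown direction takes the same form as in Gaussian mixture clustering [9].

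Our series is a higher-order analogue of the Nash-Williams bound on effective resistance [10]. For $k=1$, quartic growth is familiar from volume tests for biparabolic manifolds [11]. We use the locality of polynomial filters, an idea that goes back to [12], [13]. The hard graphs are variants of Laakso's spaces [14], and the selection of doubling balls in Section V is a standard device for non-doubling measures [15].

## III. Graph Trend Filtering, Knots, and Volume Growth

### A. Signals and Estimators

Let $G$ be a connected unweighted graph on $n\ge2$ nodes, with shortest-path distance $d_G$. Except in Proposition 1, $k$ is odd, and the difference operator of [1], [2] is the symmetric matrix $D=L^{q/2}$, where $q=k+1$. We observe

$$Y=B^\star+E\in\mathbb R^{n\times d},$$

where $E$ has independent centered Gaussian entries of variance $\sigma^2$.

A node $t$ is a knot of $B$ if the row $(DB)_t$ is non-zero, and its height is $\|(DB)_t\|$. Write $S(B)$ for the set of knots. Let $\mathcal B(s,W,H)$ be the class of signals with at most $s$ knots, all of height at least $H$ and at pairwise distances greater than $W$. Some spacing condition is needed: the scalar signal $H\delta_t$ has knots of height at least $H$, yet its squared norm is only $H^2$.

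The vector-GTF objective of [1] is

$$\tfrac12\|Y-B\|_{\mathrm F}^2+\sum_t\rho\big(\|(DB)_t\|\big).\tag{2}$$

Here $\rho$ is any penalty satisfying [1, Assumption 1], such as $\ell_1$, SCAD or MCP, with $\rho'(0+)=\lambda$. A point $\widehat B$ is stationary if

$$Y-\widehat B=DZ,\tag{3}$$

where each row $Z_t$ is a subgradient of $\rho(\|\cdot\|)$ at $(D\widehat B)_t$. We use only two facts about these subgradients. They have norm at most $\lambda$, and at zero they fill the ball of radius $\lambda$.

The screening distance is $d_G(\widehat S\,|\,S)=\max_{t\in S}\min_{t'\in\widehat S}d_G(t,t')$, with $\min\emptyset=\infty$ and $\max\emptyset=0$. Reporting every node makes it zero. To compare arbitrary estimators, we therefore use the Hausdorff distance

$$d_{\mathrm H}(\widehat S,S)=\max\{d_G(\widehat S\,|\,S),\ d_G(S\,|\,\widehat S)\}.$$

### B. Volume Growth

A *regular profile* is a function $v$ on $[1,\infty)$ such that $v(1)=1$, $v(r)/r$ is non-decreasing, and $v(2r)\le Kv(r)$. The graph has *growth* $(v,A)$ if $V(x,r)\le Av(1+r)$ for all nodes $x$ and all $r\ge0$. Define

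$$\Psi(R)=\sum_{1\le r\le R+1}\frac{r^{2k+1}}{v(r)},\qquad \Psi_T(R)=\sum_{0\le r\le R}\frac{(1+r)^{2k+1}}{V(T,r)}.\tag{4}$$

Growth $(v,A)$ gives $\Psi_{\{t\}}\ge\Psi/A$. Since $v$ increases, $\Psi(2R+1)\le C\Psi(R)$. For $v(r)=r^\alpha$ with $\alpha\ge1$,

$$\Psi(R)\asymp\begin{cases}(1+R)^{2k+2-\alpha},&\alpha<2k+2,\\ \log(2+R),&\alpha=2k+2,\\ 1,&\alpha>2k+2.\end{cases}$$

### C. Local Filters

The spectrum of $L$ lies in $[0,\nu]$, where $\nu=2d_{\max}$. For $x=\nu\sin^2\eta$ with $0\le\eta\le\pi/2$, put

$$Q_N(x)=\left(\frac{\sin N\eta}{N\sin\eta}\right)^{2q}.$$

This power of the Fejér kernel is a polynomial in $x$ of degree $q(N-1)$. It satisfies

$$Q_N(0)=1,\qquad 0\le Q_N(x)\le\min\{1,\ \nu/(N^2x)\}^q.\tag{5}$$

For real $r>0$, let $F_r=Q_N(L)$ with $N=\lfloor r/q\rfloor+1$. The symmetric matrix $F_r$ enlarges supports by distance at most $r$, and (5) gives

$$F_r\mathbf 1=\mathbf 1,\qquad\|L^{j/2}F_r\|\le Cr^{-j}\quad(0\le j\le q).\tag{6}$$

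## IV. Theoretical Guarantees and Lower Bounds

### A. Screening on Arbitrary Graphs

Our first result makes no growth assumption. It covers a single knot, and also a cluster of knots that do not cancel.

**Theorem 1 (Screening).** *Let $k$ be odd and $R\ge0$ an integer. Let $T$ be a set of knots of $B^\star$ such that $\mathcal N(T,R)$ contains no other knot. Suppose that, for some unit vector $u$, the numbers $\langle(DB^\star)_t,u\rangle$, $t\in T$, are non-negative and sum to at least $H>0$. Say that $\widehat B$ misses $T$ if it has no knot in $\mathcal N(T,R)$.*

*(a) Every $\widehat B$ that misses $T$ satisfies*

$$\|\widehat B-B^\star\|_{\mathrm F}^2\ge cH^2\,\Psi_T(R).$$

*(b) Let $\delta\in(0,1)$. With probability at least $1-\delta$, no stationary point of (2) misses $T$, provided that*

$$\Psi_T(R)\ge C\left(\frac\lambda H+\frac{\sigma^2\log(1/\delta)}{H^2}\right).$$

Suppose that $G$ has growth $(v,A)$, that $B^\star\in\mathcal B(s,W,H)$, and that $R\le W$. Applying Theorem 1 to each knot gives two conclusions.

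- An estimate with squared error $\mathcal E$ has screening distance at most $R$ whenever
$$\Psi(R)\ge C\mathcal E/H^2.\tag{7}$$
- With probability at least $1-\delta$, every stationary point has screening distance at most $R$ whenever
$$\Psi(R)\ge C\big(\lambda/H+\sigma^2\log(s/\delta)/H^2\big).\tag{8}$$

**Remark 1.** The sparse error bound of [1] is of order $s\lambda^2$, so using it in (7) gives $s\lambda^2/H^2$. Condition (8) replaces this by $\lambda/H$ and a logarithmic term. It holds for every $\lambda$ and every level of non-convexity. Like any screening bound, it does not exclude false knots.

### B. Lower Bounds

The statistical limits are governed by an effective signal-to-noise ratio,

$$\vartheta=\frac{H^2}{\sigma^2}\cdot\frac{\Lambda}{\Lambda+d},\qquad\text{where }\Lambda=\frac{H^2\Psi(W)}{\sigma^2}.\tag{9}$$

The second factor in $\vartheta$ is the cost of not knowing the direction of a knot in $\mathbb R^d$.

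**Theorem 2 (Lower bounds).** *Let $k$ be odd, let $v$ be a regular profile, and let $0\le R\le W$ and $M\ge2$ be integers. There is a connected graph with $d_{\max}\le4+\log_2K$, growth $(v,16K^3)$ and $n\asymp Mv(W+1)$ on which the following hold for all $d\ge1$ and $H,\sigma>0$.*

*(a) There are two signals in $\mathcal B(2,W,H)$, with two knots each, whose knot sets are more than $2R$ apart and whose squared distance is at most $CH^2\Psi(R)$.*

*(b) Let $\zeta_k$ be the largest column norm of $D^\dagger$, and let $\delta\in(0,1)$. Suppose that*

$$\lambda\ge CH\Psi(W)+\sigma\zeta_k\sqrt{2d\log(dn/\delta)}.$$

*For some $B^\star\in\mathcal B(2,W,H)$ with two knots, (2) has a stationary point without knots with probability at least $1-\delta$.*

*(c) If $2\le s\le2M$ and $\vartheta\Psi(R)\le c\log s$, then every estimator $\widehat S$ satisfies*

$$\sup_{B^\star\in\mathcal B(s,W,H)}\mathbb P\big(d_{\mathrm H}(\widehat S,S(B^\star))>R\big)\ge1/8.$$

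*(d) If $\vartheta\Psi(W)\le c\log M$, then every estimator $\widehat S$ satisfies*

$$\sup_{B^\star\in\mathcal B(2,W,H)}\mathbb P\big(d_{\mathrm H}(\widehat S,S(B^\star))=\infty\big)\ge1/4.$$

Part (a) shows that (7) is sharp, however large the spacing is. Part (b) shows that the term $\lambda/H$ in (8) is needed at $R=W$, once $\lambda$ is at least twice the noise term in (b). Under the curvature condition of [1, Theorem 1], the objective is strongly convex, so the knot-free point is its only stationary point. Parts (c) and (d) cover randomized estimators.

### C. Comparison with the Cube-Root Law

Take $k=1$ and $v(r)=r^\alpha$. Table II gives the worst screening distance compatible with squared error $\mathcal E$. It follows from (7) and Theorem 2(a) when $\mathcal E/H^2$ exceeds a constant and the spacing is large enough.

| Growth | Worst screening distance |
|---|---|
| $\alpha=1$ | order $(\mathcal E/H^2)^{1/3}$ |
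| $1<\alpha<4$ | order $(\mathcal E/H^2)^{1/(4-\alpha)}$ |
| $\alpha=4$ | $\exp\big(\Theta(\mathcal E/H^2)\big)$ |
| $\alpha>4$ | unbounded |

*Table II: The sharp replacement for (1).*

**Remark 2.** The failure of (1) is already visible on the $p$-dimensional torus of side $N$. Its non-zero Laplacian eigenvalues are comparable to $\|\xi\|^2/N^2$, for integer frequencies $\xi\neq0$. Hence

$$\|D^\dagger\delta_t\|^2\le CN^{2q-p}\sum_{j\le N}j^{p-1-2q}\le C\Psi(N),\qquad v(r)=r^p.$$

The zero estimate thus misses two opposite antipodal knots at a squared error of at most $CH^2\Psi(N)$. For $k=1$ and $p=2$ this is $CH^2N^2$, whereas (1) would require order $H^2N^3$.

### D. Even Orders

For even $k$, the knots are the edges across which $L^{k/2}B$ changes. They form cuts, and growth has the opposite effect.

**Proposition 1 (Even orders).** *Let $k$ be even and $r\ge1$. Suppose that $\mathcal N(t,R)$ contains balls $\mathcal N(x_1,2r)$ and $\mathcal N(x_2,2r)$ on which $L^{k/2}B^\star$ is constant, with values at least $H$ apart. If no edge inside $\mathcal N(t,R)$ is a knot of $\widehat B$, then*

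$$\|\widehat B-B^\star\|_{\mathrm F}^2\ge cH^2r^{2k}\min_{i=1,2}V(x_i,r).$$

When $r\asymp R$ and both volumes are at least of order $r^\alpha$, the resulting exponent is $1/(2k+\alpha)$. This formula agrees with the odd-order formula $1/(2k+2-\alpha)$ only at $\alpha=1$, so the path hides the role of parity.

## V. A Localization Algorithm and its Optimality

Let $k$ be odd and $v(r)=r^\alpha$. Algorithm 1 first detects the knots and estimates their directions. It then repeatedly halves the uncertainty in each location.

Write $\phi_{x,R}$ for the vector constructed in Lemma 1 of Appendix A with $T=\{x\}$ and radius $\lfloor R\rfloor$. It equals one at $x$ and is supported in $\mathcal N(x,R)$. At each scale $\tau\ge1$, we use a family $\mathcal F_\tau$ of pairs $(z,\phi)$, each consisting of a center and a test vector.

- If $\alpha\ge2q$, the family consists of $(z,\phi_{z,\tau/2})$ for all nodes $z$.
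- If $\alpha<2q$, put $r=\tau/8$. For each node $z$, let $r_z$ be the largest of $r,r/3,r/9,\dots$ such that $V(z,3r_z)\le3^{4q}V(z,r_z)$. It exists because small balls are singletons. Scan the nodes in decreasing order of $r_z$, and keep $z$ if $\mathcal N(z,r_z)$ is disjoint from the balls already kept. Each kept node contributes $(z,F_{r_z}\mathbf 1_{\mathcal N(z,3r_z)})$.

The second construction avoids a factor $\log R$ that a union bound over all nearby nodes would cost.

**Algorithm 1: Coarse-to-fine knot localization**

*Inputs:* $Y$, $G$, $k$, $\alpha$, $\sigma$, $H$, $W$, $R$.

1. Draw an independent copy $E'$ of the noise and set $Y^\pm=Y\pm E'$.
2. With $\phi_x=\phi_{x,W/4}$, compute
$$X_x=\frac{(Y^+)^\top D\phi_x}{\sqrt2\,\sigma\|D\phi_x\|},\qquad\ell=\frac{H}{\sqrt2\,\sigma\max_x\|D\phi_x\|}.$$
3. Flag $x$ if $\|X_x\|^2\ge d+\ell^2/4$. Select a maximal set of flagged nodes at pairwise distances greater than $W/2$.
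4. For each selected $x$, set $u=X_x/\|X_x\|$ and $\tau=W/4$. While $\tau\ge R+1$:
   - among the pairs $(z,\phi)\in\mathcal F_\tau$ with $d_G(z,x)\le3\tau/2$, choose one that maximizes $|\langle D\phi,Y^-u\rangle|$;
   - set $x\leftarrow z$ and $\tau\leftarrow\tau/2$.
5. Return the set $\widehat S$ of final nodes $x$.

**Theorem 3 (Optimal localization).** *Let $k$ be odd and let $G$ have growth $(r^\alpha,A)$ with $\alpha\ge1$. Let $0\le R\le W<\operatorname{diam}G$ and $2\le s\le n$ be integers. There is a constant $C_0=C_0(k,d_{\max},A,\alpha)$ such that, if*

$$\vartheta\Psi(W)\ge C_0\log n\qquad\text{and}\qquad\vartheta\Psi(R)\ge C_0\log s,\tag{10}$$

*then for every $B^\star\in\mathcal B(s,W,H)$, with probability at least $1-s^{-10}$,*

$$|\widehat S|\le|S(B^\star)|\qquad\text{and}\qquad d_{\mathrm H}(\widehat S,S(B^\star))\le R.$$

All test vectors are explicit, and the algorithm uses polynomially many arithmetic operations.

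Take $M\ge\max\{s,(W+1)^\alpha\}$ in Theorem 2, so that $\log M\asymp\log n$. Parts (d) and (c) then show that both conditions in (10) are necessary up to constants. In particular, suppose that $\alpha<2k+2$, $W\ge1$, and the first condition holds. The minimax localization radius on the worst graph is then of order

$$\left[\frac{\sigma^2\log s}{H^2}\left(1+\frac{d\,\sigma^2}{H^2W^{2k+2-\alpha}}\right)\right]^{1/(2k+2-\alpha)},\tag{11}$$

whenever this quantity exceeds a constant. It does not involve $n$, and its order does not involve $d$ once the spacing is large enough.

For $\alpha>2k+2$, the worst-case problem is all-or-nothing. Exact recovery is possible when $H^2/\sigma^2\ge C(\sqrt{d\log n}+\log n)$. Below a smaller multiple of this level, even detection fails on the graphs just described.

## VI. Conclusions

For odd orders and separated knots on graphs of bounded degree, one series in the ball volumes controls how denoising error translates into support recovery. The same series bounds the screening distance of non-convex GTF. Under polynomial growth, it also gives the minimax limits of detection and localization.

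Our lower bounds concern the worst graph of a given growth, and particular graphs can be easier. Open questions include a graph-by-graph minimax rate, adaptation to unknown $H$ and $W$, and matching bounds for even orders.

## Appendix

### A. Proof of Theorem 1

We construct one local test vector that is insensitive both to the noise and to the penalty.

**Lemma 1.** *Let $f$ be a probability vector supported in $T$, and let $R\ge0$ be an integer. There is a vector $\phi$ supported in $\mathcal N(T,R)$ with*

$$\langle\phi,f\rangle=1,\qquad\|D\phi\|^2\le\frac C{\Psi_T(R)},\qquad\|D^2\phi\|_1\le\frac C{\Psi_T(R)}.$$

*Proof.* If $R<2q^2$, take $\phi=\mathbf 1_T$. Both quantities to be bounded are at most $C|T|$, and $\Psi_T(R)\le C/|T|$.

Otherwise, let $N$ range over the powers of two with $2\le N\le R/q^2$. Define

$$\psi_N=\frac{N^{2q}}{V(T,q^2N)},\qquad\kappa_N=V(T,q^2N)\,\|Q_N(L)f\|^2,\qquad a_N=\sum_{N'\le N}\kappa_{N'}\psi_{N'},$$

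with $a_1=0$. The terms of $\Psi_T(R)$ with $q^2N\le r<2q^2N$ sum to at most $C\psi_N$. Those with $r<2q^2$ sum to at most $C\psi_2$, by the degree bound. Hence $\Psi_T(R)\le C\sum_N\psi_N$.

The vector $Q_N(L)f$ sums to one and is supported in $\mathcal N(T,q^2N)$. By Cauchy–Schwarz, $\kappa_N\ge1$.

*Choice of scale.* Let $\Theta=\max_Na_N/\sqrt{\kappa_N}$. Then $1/\kappa_N\le\min\{1,\Theta^2/a_N^2\}$, and so

$$\sum_N\psi_N=\sum_N\frac{a_N-a_{N/2}}{\kappa_N}\le\int_0^\infty\min\{1,\Theta^2/y^2\}\,dy=2\Theta.$$

Fix a maximizing $N$. It satisfies

$$a_N\ge a_N/\sqrt{\kappa_N}\ge c\,\Psi_T(R).\tag{12}$$

*The test vector.* Consider the polynomial $P(x)=\big((1-Q_N(x))/x\big)^q$. The double-angle formula gives

$$Q_N(x)=\prod_{0\le j<\log_2N}\cos^{2q}(2^j\eta).$$

Take the largest $j$ in this product with $2^j\eta\le\pi/2$. Then $2^j\eta\ge\min\{N\eta/2,\pi/4\}$. Since $\eta^2\ge x/\nu$, we get

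$$1-Q_N(x)\ge\sin^2(2^j\eta)\ge c\min\{N^2x,1\}.$$

Using (5) and summing two geometric series,

$$\sum_{N'\le N}(N')^{2q}Q_{N'}(x)^2\le C\min\{N^{2q},x^{-q}\}\le CP(x).$$

By the spectral theorem, $p:=\langle f,P(L)f\rangle\ge ca_N$.

Set $\phi=P(L)f/p$. Then $\langle\phi,f\rangle=1$, and $\phi$ has the required support because $\deg P\le q^2N\le R$. Since $0\le x^qP(x)\le1$,

$$\|D\phi\|^2=p^{-2}\langle f,L^qP(L)^2f\rangle\le1/p.$$

Next, $pD^2\phi=f-g$, where $g=\big(I-(I-Q_N(L))^q\big)f$. The vector $g$ is supported in $\mathcal N(T,q^2N)$. Also $\|g\|\le q\|Q_N(L)f\|$, because $0\le1-(1-Q_N)^q\le qQ_N$. Therefore

$$\|D^2\phi\|_1\le(1+q\sqrt{\kappa_N})/p\le C\sqrt{\kappa_N}/a_N.$$

Both claimed bounds now follow from (12). ∎

To prove the theorem, let $f$ be the restriction of $DB^\star u$ to $T$, normalized to sum to one. Take $\phi$ from Lemma 1. If $\widehat B$ misses $T$, then $D\widehat B$ vanishes on the support of $\phi$, so

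$$H\le\langle\phi,D(B^\star-\widehat B)u\rangle=\langle D\phi,(B^\star-\widehat B)u\rangle.\tag{13}$$

Cauchy–Schwarz gives (a).

If $\widehat B$ is also stationary, then $B^\star-\widehat B=DZ-E$ by (3). Thus (13) yields

$$H\le\lambda\|D^2\phi\|_1-\langle D\phi,Eu\rangle.$$

The last term does not depend on $\widehat B$ and is Gaussian with variance $\sigma^2\|D\phi\|^2$. With probability at least $1-\delta$, the right side is at most

$$\frac{C\lambda}{\Psi_T(R)}+C\sigma\sqrt{\frac{\log(1/\delta)}{\Psi_T(R)}}.$$

This is less than $H$ under the hypothesis of (b), so no such stationary point exists. ∎

### B. Proof of Theorem 2

**The graph.** Let $2^J$ and $2^I$ be the smallest powers of two exceeding $R$ and $W$, respectively. For $0\le i\le I$, create

$$\Big\lfloor\log_2\frac{v(2^{i+1})}{2^{i+1}}\Big\rfloor-\Big\lfloor\log_2\frac{v(2^i)}{2^i}\Big\rfloor$$

bits of *level* $i$. Add one more bit $e$ of level $J$ and another bit $e'$ of level $I$. Each level has at most $2+\log_2K$ bits. The number $N_i$ of settings of all bits of levels below $i$ satisfies

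$$\frac{v(2^i)}{2^{i+1}}\le N_i\le\frac{4v(2^i)}{2^i}\qquad(0\le i\le I+1).\tag{14}$$

The nodes are pairs $(j,\omega)$, where $0\le j<M2^{I+1}$ is an integer position and $\omega$ is a setting of all the bits. Join $(j,\omega)$ to $(j+1,\omega)$. If $j$ is an odd multiple of $2^i$ with $i\le I$, also join $(j,\omega)$ to each node obtained by flipping one bit of level $i$.

This graph is connected and has the stated degree and size. To check its growth, fix an integer $r$ and take the least $i\ge0$ with $2^i>2r$. A ball of radius $r$ covers at most $2^i$ positions, of which at most one is a multiple of $2^i$. Within the ball, only the bits of levels below $i$ and of one other level can change. By (14), its size is at most $16Kv(2^i)\le16K^3v(1+r)$.

A *block of level $i$* consists of all nodes with positions in $[l2^{i+1},(l+1)2^{i+1})$, for an integer $l$. A vector is *odd* in a bit if flipping that bit changes its sign. Such a vector sums to zero, so it lies in the range of $D$.

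**Lemma 2.** *Suppose that $f$ has at most four non-zero entries in each block of level $I$. If $f$ is odd in $e$, then $\|D^\dagger f\|^2\le C\Psi(R)\|f\|^2$. If $f$ is odd in $e'$, then $\|D^\dagger f\|^2\le C\Psi(W)\|f\|^2$.*

*Proof.* Let $\Pi_i$ project onto the vectors that do not depend on the bits of levels below $i$ and average to zero over the bits of level $i$. These projections are mutually orthogonal. They commute with $L$, because bit flips are graph automorphisms.

Let $g$ lie in the range of $\Pi_i$. Fix a block of level $i$, and let $\mathcal Q$ be the sum of squared differences of $g$ over the edges inside it. The block contains one position $j_*$ that is an odd multiple of $2^i$. The edges at $j_*$ form hypercubes on which $g$ has mean zero, and a hypercube has spectral gap $2$. Every position $j$ in the block is within $2^i$ of $j_*$. Cauchy–Schwarz along the paths from $j_*$ to $j$ therefore gives

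$$\sum_\omega g(j,\omega)^2\le(2^i+\tfrac12)\mathcal Q\le2^{i+1}\mathcal Q.\tag{15}$$

Summing over all positions gives $\|g\|^2\le4^{i+1}\langle g,Lg\rangle$. Hence $\|L^\dagger\Pi_i\|\le4^{i+1}$.

Each term on the left of (15) is repeated $N_i$ times. By the support assumption on $f$,

$$\langle f,g\rangle^2\le\|f\|^2\sum_{t\in\operatorname{supp}f}g(t)^2\le\frac{2^{i+3}}{N_i}\|f\|^2\langle g,Lg\rangle.$$

Taking $g=L^\dagger\Pi_if$ gives $\langle f,L^\dagger\Pi_if\rangle\le2^{i+3}\|f\|^2/N_i$. Consequently,

$$\|D^\dagger\Pi_if\|^2\le4^{(i+1)(q-1)}\frac{2^{i+3}}{N_i}\|f\|^2\le C\frac{2^{2qi}}{v(2^i)}\|f\|^2.$$

If $f$ is odd in $e$, then $f=\sum_{i\le J}\Pi_if$. The first claim follows from

$$\sum_{i\le J}\frac{2^{2qi}}{v(2^i)}\le C\Psi(2^J)\le C\Psi(R).$$

The same argument with $I$ in place of $J$ proves the second. ∎

For $0\le l<M$, put $j_l=l2^{I+1}$. Identifying a bit with its unit string, define

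$$f_l^+=\delta_{(j_l,0)}-\delta_{(j_l,e')},\qquad f_l^-=\delta_{(j_l,e)}-\delta_{(j_l,e+e')}.$$

Flipping a bit of level $i$ requires traveling at least $2^i$ positions away from $j_l$. Hence all $4M$ nodes displayed here are more than $2R$ apart. Those that differ in $l$ or in the bit $e'$ are more than $2W$ apart.

The vectors $f_l^\pm$ and $g_l=(f_l^++f_l^-)/2$ are odd in $e'$. The vector $g_l'=(f_l^+-f_l^-)/2$ is odd in $e$.

**Part (a).** Fix a unit vector $u$ and take the signals $HD^\dagger f_0^\pm u^\top$. Their difference is $2HD^\dagger g_0'u^\top$, and Lemma 2 applies.

**Part (b).** Let $B^\star=HD^\dagger f_0^+u^\top$. Let every row of $\widehat B$ equal the mean row of $Y$, and set $Z=D^\dagger Y$. Then $D\widehat B=0$ and $Y-\widehat B=DZ$. It remains to bound the rows of $Z$ by $\lambda$.

The vector $(D^\dagger)^2f_0^+$ is odd in $e'$. If $t'$ is obtained from $t$ by flipping $e'$, its value at $t$ is

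$$\tfrac12\langle D^\dagger f_0^+,D^\dagger(\delta_t-\delta_{t'})\rangle.$$

By Lemma 2, this is at most $C\Psi(W)$ in absolute value. With probability at least $1-\delta$, all entries of $D^\dagger E$ are at most $\sigma\zeta_k\sqrt{2\log(dn/\delta)}$ in absolute value. Adding the two contributions proves (b).

**A reduction.** Suppose that $B^\star=\sigma\Phi U$ for a fixed matrix $\Phi$ with $\|\Phi\|\le1$. Let $\Xi,\Xi'$ be independent standard Gaussian matrices. Then $Y$ has the same law as

$$\sigma\big[\Phi(U+\Xi)+(\mathrm{Id}-\Phi\Phi^\top)^{1/2}\Xi'\big].$$

It thus suffices to prove lower bounds for an observer of $U+\Xi$. Put $a^2=C\Lambda$ and $b^2=CH^2\Psi(R)/\sigma^2$, with $C$ sufficiently large.

**Part (c).** For $0\le l<\lfloor s/2\rfloor$, draw independent uniform signs $\varepsilon_l$ and independent uniform vectors $u_l\in\{\pm d^{-1/2}\}^d$. Set

$$B^\star=H\sum_lD^\dagger(g_l+\varepsilon_lg_l')u_l^\top\in\mathcal B(s,W,H).$$

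An estimate within Hausdorff distance $R$ reveals every sign, since it meets $\mathcal N((j_l,0),R)$ exactly when $\varepsilon_l=1$.

By Lemma 2, the matrix with columns $HD^\dagger g_l/(\sigma a)$ and $HD^\dagger g_l'/(\sigma b)$ has norm at most one. We may therefore assume that the observations are the independent pairs

$$(au_l+\xi_l,\ \varepsilon_lbu_l+\xi_l'),$$

where $\xi_l,\xi_l'$ are standard Gaussian.

Consider one coordinate $(X,X')$ of one pair, and put $a_0=a/\sqrt d$ and $b_0=b/\sqrt d$. Given the sign $\varepsilon$, its density with respect to the product $\mathbb P_0$ of its marginals is $1+\varepsilon\Gamma$, where $\Gamma=\tanh(a_0X)\tanh(b_0X')$. By symmetry, the Kullback–Leibler divergence between the two signs is $2\,\mathbb E_0[\Gamma\operatorname{artanh}\Gamma]$. Convexity of $\operatorname{artanh}$ on $[0,1)$ bounds this by

$$2\,\mathbb E[\tanh^2(a_0X)]\;\mathbb E[b_0X'\tanh(b_0X')].$$

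The first expectation is at most $\min\{1,a_0^2(1+a_0^2)\}\le2\min\{1,a_0^2\}$. The second equals $b_0^2$, because $\tanh(b_0X')$ is the conditional mean of the random sign in $X'$. Summing over the $d$ coordinates,

$$\mathrm{KL}\le4b^2\min\{1,a^2/d\}\le C\vartheta\Psi(R)\le\tfrac12\log s.$$

The Bretagnolle–Huber inequality [16, Ch. 2] states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. Each sign thus has Bayes error at least $1/(4\sqrt s)$. By independence, the probability of recovering all signs is at most

$$\exp\Big(-\frac{\lfloor s/2\rfloor}{4\sqrt s}\Big)\le\exp\Big(-\frac1{4\sqrt3}\Big)<\frac78.$$

**Part (d).** Compare $B^\star=0$ with $B^\star=HD^\dagger f_l^+u^\top$, where $l\in\{0,\dots,M-1\}$ and $u\in\{\pm d^{-1/2}\}^d$ are uniform. By Lemma 2 and the reduction, we may assume that we observe $M$ standard Gaussian vectors, one of which is shifted by $au$ under the alternative. The chi-squared divergence of this mixture from the null is

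$$\frac{\cosh^d(a^2/d)-1}{M}\le\frac{\exp(\min\{a^2,a^4/(2d)\})}M\le\frac{\exp(C\vartheta\Psi(W))}M\le1.$$

The total variation distance is therefore at most $1/2$. So the test "$\widehat S\ne\emptyset$" errs with probability at least $1/4$ under one of the two hypotheses. Either error makes the Hausdorff distance infinite. ∎

### C. Proof of Proposition 1

Let $\phi_i=F_r\mathbf 1_{\mathcal N(x_i,r)}/V(x_i,r)$. By (6), which also holds for even $k$, this vector sums to one, is supported in $\mathcal N(x_i,2r)$, and satisfies $\|L^{k/2}\phi_i\|\le Cr^{-k}V(x_i,r)^{-1/2}$.

The ball $\mathcal N(t,R)$ is connected, so $L^{k/2}\widehat B$ is constant on it. Hence

$$H\le\|(B^\star-\widehat B)^\top L^{k/2}(\phi_1-\phi_2)\|\le Cr^{-k}\max_iV(x_i,r)^{-1/2}\,\|\widehat B-B^\star\|_{\mathrm F}.\qquad∎$$

### D. Proof of Theorem 3

**The test families.** We first verify two properties of $\mathcal F_\tau$.

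1. Each test vector $\phi$ is supported within distance $\tau/2$ of its center.
2. Every node $t$ has $\phi(t)=1$ for some member of the family.

For $\alpha\ge2q$, these follow from Lemma 1, which also gives $\|D\phi\|^2\le C/\Psi(\tau)$.

For $\alpha<2q$, the locality of $F_{r_z}$ and (6) show that $\phi$ equals one on $\mathcal N(z,2r_z)$ and vanishes outside $\mathcal N(z,4r_z)$. This gives the first property. For the second, the ball $\mathcal N(t,r_t)$ meets a kept ball with $r_z\ge r_t$, so $d_G(t,z)\le2r_z$.

In this case we also need a joint variance bound. Maximality of $r_z$ gives $V(z,3r_z)\le(r_z/r)^{4q}V(z,3r)$. Combining this with (6) and the doubling property of $r_z$,

$$\|D\phi\|^4\le Cr_z^{-4q}V(z,3r_z)^2\le Cr^{-4q}V(z,3r)V(z,r_z).$$

The kept balls with centers within $5\tau/2$ of a node $t$ are disjoint subsets of $\mathcal N(t,3\tau)$. Therefore

$$\sum_{\substack{(z,\phi)\in\mathcal F_\tau\\ d_G(z,t)\le5\tau/2}}\|D\phi\|^4\le C\tau^{2\alpha-4q}\le\frac{C_1}{\Psi(\tau)^2}.\tag{16}$$

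**Detection and directions.** The matrices $Y^\pm$ are independent, with mean $B^\star$ and noise variance $2\sigma^2$. Since $W<\operatorname{diam}G$, no $\phi_x$ is constant, so $D\phi_x\ne0$. Lemma 1 gives $\ell^2\ge c\Lambda$.

Write $X_x=\theta_x+\xi_x$, with $\xi_x$ standard Gaussian. The support of $\phi_x$ contains at most one knot. If it contains none, then $\theta_x=0$. If it contains $t$, then $\theta_x$ is a multiple of $(DB^\star)_t$. If $x$ is itself a knot, then $\|\theta_x\|\ge\ell$.

Consider the event that, for all $x$,

$$\big|\|\xi_x\|^2-d\big|\le\ell^2/16,\qquad|\langle\xi_x,\theta_x\rangle|\le\ell\|\theta_x\|/16.$$

By Gaussian and chi-squared tail bounds, it fails with probability at most

$$4n\exp\big(-c\min\{\ell^2,\ell^4/d\}\big)\le4n\exp(-c\vartheta\Psi(W)).\tag{17}$$

On this event, with $a=\|\theta_x\|$,

$$\big|\|X_x\|^2-d-a^2\big|\le a\ell/8+\ell^2/16.$$

Thus $x$ is flagged if $a\ge\ell$, and is not flagged if $a\le\ell/4$. So every knot is flagged, and every flagged node is within $W/4$ of a knot. Step 3 then selects exactly one node per knot.

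A selected node $x$, with associated knot $t$, has $a>\ell/4$. Hence $\langle X_x,\theta_x/a\rangle\ge3a/4$ and $\|X_x\|^2\le d+3a^2$. Its direction $u$ satisfies

$$\langle u,(DB^\star)_t\rangle^2\ge H^2\frac{9a^2/16}{d+3a^2}\ge c\,\sigma^2\vartheta=:h^2.$$

**Refinement.** Condition on a value of $Y^+$ in this event, and fix a knot $t$. Call a scale $\tau$ *good* if $|\langle D\phi,(Y^--B^\star)u\rangle|<h/2$ for every test in $\mathcal F_\tau$ whose center is within $5\tau/2$ of $t$.

Suppose that $\tau$ is good and $d_G(x,t)\le\tau$. All tests examined in Step 4 have centers within $5\tau/2$ of $t$. Their supports lie within $3\tau\le W$ of $t$, so they contain no other knot.

One of these tests has $\phi(t)=1$, so its statistic exceeds $h/2$ in absolute value. Every test with $\phi(t)=0$ stays below $h/2$. The maximizer therefore has $\phi(t)\ne0$, and its center is within $\tau/2$ of $t$. If all scales are good, the final distance to $t$ is less than $R+1$, hence at most $R$.

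It remains to bound the probability that some scale is bad. A single test violates the bound with probability at most $2\exp(-c\vartheta/\|D\phi\|^2)$.

- *Case $\alpha<2q$.* Put $\pi=\|D\phi\|^4\Psi(\tau)^2/C_1$. These numbers sum to at most one by (16). The failure bound for a test is $2\exp(-y/\sqrt\pi)$, where $y=c\vartheta\Psi(\tau)\ge2$ for large $C_0$. Since $y(\pi^{-1/2}-1)\ge\log(1/\pi)$, it is at most $2\pi\exp(-y)$. So the scale is bad with probability at most $2\exp(-c\vartheta\Psi(\tau))$. As $\Psi(\tau)\asymp\tau^{2q-\alpha}$, the sum over the scales $\tau\ge R+1$ is at most $C\exp(-c\vartheta\Psi(R))$.

- *Case $\alpha=2q$.* Here $\Psi(\tau)\ge\log(1+\tau)$ and $\Psi(W)\le3\log n$, so $\vartheta\ge C_0/3$. There are at most $C\tau^\alpha$ relevant tests. For large $C_0$, the scale is bad with probability at most
$$C\tau^\alpha\exp(-c\vartheta\Psi(\tau))\le C\tau^{-1}\exp(-c\vartheta\Psi(R)/2).$$
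The sum over scales is again at most $C\exp(-c\vartheta\Psi(R))$.

- *Case $\alpha>2q$.* Here $\Psi$ is bounded, so $\vartheta\ge cC_0\log n$. There are at most $n$ tests at each of at most $n$ scales. The total failure probability is at most $2n^2\exp(-c\vartheta)$.

Take a union bound over at most $s$ knots and add (17). By (10) and $2\le s\le n$, the total is at most $s^{-10}$ when $C_0$ is large enough. ∎
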